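\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hold}{\mathrm{Hold}}
\newcommand{\Delay}{\mathrm{Delay}}

\begin{document}

\title{Synthetic biocomputation without fine-tuning\\
using stochastic gene regulatory networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analog gene circuit is expected to be no more accurate than its kinetic
constants. This is true of deterministic Hill equations. Here we show that it
fails when molecules are discrete. Fix any $K\ge2$. An adversary multiplies
every expression level, threshold and degradation rate by its own constant
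factor in $[1/K,K]$, and chooses every Hill coefficient in $[1+1/K,K]$. We
construct feed-forward networks of repressors, with stochastic birth--death
kinetics, whose output gene is nevertheless on with probability within
$\epsilon$ of a prescribed continuous $[0,1]$-valued function of the mean input
copy numbers. With one feedback connection, the mean copy number of a protein
approximates a prescribed positive continuous function. The inputs must be
stationary, mix exponentially and decay by first-order kinetics, with known
bounds on their rates, mixing and second moments. Their production may be bursty
and is otherwise unknown. The number of genes is linear in the size of a Boolean
circuit for the function, plus a polylogarithmic term. Nominal rates and copy
numbers span a range polynomial in that size and in the precision required. The
networks calibrate themselves: they recover exact molecule counts from an unknown
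monotone sensor, using the fact that $k$ molecules decay $k/(k-1)$ times as fast
as $k-1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A cell must give quantitative answers with inexact components. Its regulatory
proteins come in random numbers, and the constants that govern their synthesis
and decay differ between constructs and between hosts. For logical operations
the remedy is classical. A steep response restores each signal to one of two
levels \citep{vN}, and libraries of repressor gates are built on this principle
\citep{Nielsen}. Analog circuits \citep{Daniel} have no such protection. A real
number enters through a binding constant and leaves through an expression rate,
and an error in either seems bound to reach the result. Making the interior
digital does not help, since the converters at both ends still need calibration.

\citet{SS} argued that feed-forward gene regulatory networks (GRNs) made of Hill
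equations approximate every positive continuous function, and trained such
networks by back-propagation. They also raised the main objection to their
proposal: the designs might demand a control of parameters that stochastic
molecular systems will never allow. They suggested that large networks could
work throughout whole ranges of parameters, and asked for designs that withstand
noise or put it to use.

Work on chemical computation has escaped the need for precise rates mainly
through stoichiometry. Continuous reaction networks compute piecewise linear
functions independently of their rates \citep{Chen}. Discrete ones can operate
on exact counts \citep{SCWB}, and can hold a count near $k$ through a fast
reaction of $k+1$ molecules \citep{Cappelletti}. A GRN lacks this resource,
because a transcription factor only modulates a rate and is not consumed.
Transcriptional networks can simulate polynomial differential equations, but
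with prescribed rate constants \citep{Doty}. Means of stochastic networks serve
as the data of the arithmetic modules of \citet{AM}, and they will be our data
too. Finally, integral feedback makes a mean copy number independent of all
parameters except the two whose ratio defines the set point \citep{Briat,Gupta}.
The question that remains is whether a GRN can be accurate when \emph{none} of
its parameters is.

In this paper we prove that it can, for stationary, exponentially mixing inputs
with first-order decay and with bounded rates and second moments. Parameter
errors are static and bounded by an arbitrary fixed factor, and Hill coefficients
range over a fixed compact interval above $1$. The errors need not be small,
random or independent, so they cannot be averaged away. Theorem \ref{thm:ff}
gives a feed-forward design whose output probability approximates a given
function under all such errors. Theorem \ref{thm:fb} uses one feedback connection
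to obtain the answer as an absolute mean copy number. In particular, a set point
can be fixed to any accuracy with no calibrated parameter. Neither result is
possible for the rate equations.

Two ideas are borrowed. Experimenters find the unknown scale of a linear
fluorescence signal from its fluctuations under cell division or photobleaching
\citep{Rosenfeld,Bakker}. We use decay events in the same spirit, but our
estimator needs only the \emph{order} of the readings and no accurate clock.
From electronics we take the combination of three-valued logic and Gray codes
that keeps undecided signals harmless \citep{FFL}.

Section \ref{sec:proof} goes from single genes to cascades, then to a molecule
counter and to the approximation theorem. Section \ref{sec:fb} adds feedback,
section \ref{sec:ex} treats three tasks, and section \ref{sec:disc} discusses
limitations.

\section{Function approximation by untuned GRNs}
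\label{sec:proof}

\subsection{The model and its obstructions}

Gene $i$ has a copy number $X_i\in\N=\{0,1,\dots\}$. Each of its molecules is
degraded at rate $\kappa_i$. New ones appear one at a time at rate
$\kappa_ih_i$, where
\begin{equation}
h_i=\frac{r_{i0}+\sum_j r_{ij}(X_j/\theta_{ij})^{n_{ij}}}
{1+\sum_j(X_j/\theta_{ij})^{n_{ij}}}
\label{eq:hill}
\end{equation}
and $j$ runs over the genes and inputs that regulate $i$. The associated rate
equation $\dot x_i=\kappa_i(h_i-x_i)$ is that of \citet{SS}, with
$r_{ij}=\alpha_j/(\kappa\beta_j)$ and $\theta_{ij}^{-n_{ij}}=\beta_j/\beta_0$.

A \emph{design} specifies the wiring and positive nominal values of all $r$,
$\theta$ and $\kappa$. Nominal Hill coefficients equal $2$. Fix a tolerance
$K\ge2$. In a \emph{realization} of the design, each $r$, $\theta$ and $\kappa$
is multiplied by its own factor in $[1/K,K]$, and each $n_{ij}$ is any number in
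$[1+1/K,K]$. These values are constant in time. Unless stated otherwise, the
positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $K$.

The input $X=(X_1,\dots,X_d)$ is a stationary jump process on $\N^d$ that the
network does not affect. For $M\ge2$ we call it \emph{$M$-admissible} if:
\begin{itemize}
\item[(I1)] $X_j$ decreases only by unit steps, with conditional intensity
$\gamma_jX_j$ given the past, for some constant $\gamma_j\in[1/M,M]$;
\item[(I2)] $X_j$ increases by steps of any size, with total conditional
intensity at most $M$;
\item[(I3)] $\E X_j^2\le M^2$;
\item[(I4)] the joint law of the paths of $X$ on $(-\infty,0]$ and on
$[t,\infty)$ is within total variation distance $Me^{-t/M}$ of the product of
their laws.
\end{itemize}
Only $M$ is known to the designer. We write $m=\E X$. The simplest example is an
unregulated gene with mean $y$ and decay rate $\gamma$. For it the distance in
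(I4) is at most $2ye^{-\gamma t}$, since only surviving molecules carry memory.

To construct the steady state, give gene $i$ a Poisson stream of
\emph{candidate} molecules of rate $\kappa_ir_i^*$, where $r_i^*$ is the largest
of $r_{i0}$ and the $r_{ij}$. Each candidate has an exponential lifetime of rate
$\kappa_i$ and a uniform mark in $[0,1]$. It becomes a real molecule if the mark
is below $h_i/r_i^*$ at its birth. The streams are independent of each other and
of the input. There are arbitrarily early and arbitrarily late times at which no
candidate is alive. Starting empty at such times defines a stationary process,
with which the process started from any state eventually merges. All
probabilities refer to this steady state.

A feed-forward network of $G$ genes has a short memory. Suppose that no candidate
alive during $[-W,0]$ lives longer than $W/G$. By induction, the $j$-th gene in
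topological order agrees, from time $-W+jW/G$ to time $0$, with its counterpart
in the network started empty at $-W$. So the two networks agree at time $0$
except with probability at most
\begin{equation}
\sum_i r_i^*(1+2\kappa_iW)\,e^{-\kappa_iW/G}.
\label{eq:memory}
\end{equation}

Three elementary facts show what can be hoped for.

\begin{proposition}
\label{prop:no}
Let $u,v$ be vectors of constant positive input concentrations, and let
$D=\max_j|\log(u_j/v_j)|$.
\begin{itemize}
\item[(a)] If $D\le\log K$, every design has a realization whose rate equations
under $v$ are the nominal rate equations under $u$.
\item[(b)] Let $k$ genes of a feed-forward design be kept exactly nominal, and
let $D\le4^{-k-1}\log2$. In some realization, every steady-state concentration
of the rate equations under $v$ is within a factor $2^{1/4}$ of its nominal value
under $u$.
\item[(c)] In a stochastic feed-forward design, the mean copy number of every
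gene varies by a factor of at least $K^2$ among realizations.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Multiply each threshold that reads input $j$ by $v_j/u_j$.
(b) When $n=2$, changing the logarithms of the regulators by at most $D'$ changes
$\log h_i$ by at most $4D'$. Visit the genes in topological order. For each
inexact gene, rescale all its $r$ by the factor that restores its nominal steady
state. After $j$ exact genes all logarithmic discrepancies are at most $4^jD$, so
the factors lie in $[1/2,2]$.
(c) Multiply all the $r$ of that gene by $K$ or by $1/K$.
\end{proof}

By (a), no deterministic design, even with feedback, can reliably tell an input
from one $K$ times larger. By (c), a stochastic feed-forward design cannot report
its answer as a mean copy number. It will report a probability instead.

\subsection{Mathematical characterization of an imprecise gate}

Set
\[
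L=16K^2,\qquad H=(16K^4)^{2K+1},\qquad F=16K^2H.
\]
A \emph{gate} is a gene with at most two regulators and nominal values
$r_0=F\Omega$, $r_j=\Omega$. The copy number scale $\Omega$ will be chosen last.
The \emph{level} of a gate is its copy number divided by $\Omega$. A few other
genes will have low copy numbers, and their level is $H$ times their copy number.
Each threshold of a gate is nominally placed at level $KL$ of the regulator.

A gene has \emph{value} $0$ if its level is at most $L$, and value $1$ if its
level is at least $H$. Otherwise it has no value. Thus the value of a low-copy
gene says whether a molecule is present. For a gate we measure $h$ and $r$ in
units of $\Omega$, so that $h\le KF$.

\begin{lemma}
\label{lem:gate}
In every realization of a gate, $h\ge2H$ if all regulators have value $0$, and
$h\le L/2$ if some regulator has value $1$. With a single regulator of level $x$,
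the function $h$ is decreasing, and $|d\log h/d\log x|\ge1+1/(2K)$ wherever
$L/2\le h\le2H$.
\end{lemma}

\begin{proof}
The thresholds lie at levels in $[L,16K^4]$. In the first case
$h\ge r_0/3\ge F/(3K)\ge2H$. In the second, some term $(x/\theta)^n$ is at least
$(16K^4)^{2K+2}\ge KF$, so $h\le K+1\le L/2$. With one regulator,
\[
-\frac{d\log h}{d\log x}=n\,\frac{(r_0-h)(h-r_1)}{(r_0-r_1)h}
\ge n\Big(1-\frac h{r_0}\Big)\Big(1-\frac{r_1}h\Big).
\]
On the stated range this is at least $(1+1/K)(1-1/(8K))^2\ge1+1/(2K)$.
\end{proof}

So a gate computes NOR, or NOT if it has one regulator. To follow it in time,
compare its level $x(t)$ with
\[
\bar x(t)=\int_{-\infty}^t\kappa e^{-\kappa(t-s)}h(s)\,ds .
\]

\begin{lemma}
\label{lem:track}
Consider a feed-forward network with $G$ gates, all with decay rates at most
$\kappa_*$, and let $0<\eta\le1$. Except with probability
$CG(1+\kappa_*W/\eta)e^{-c\eta^2\Omega}$, every gate satisfies
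$|x-\bar x|\le\eta$ throughout $[-W,0]$.
\end{lemma}

\begin{proof}
Given the paths of its regulators, the copy number of a gate at time $t$ is
Poisson with mean $\Omega\bar x(t)\le KF\Omega$. Cut time into cells of length
$\eta/(10KF\kappa)$. At the start of a cell, $|x-\bar x|\le\eta/2$ except with
probability $2e^{-c\eta^2\Omega}$. The numbers of candidate births and deaths in
the cell are Poisson with means at most $\eta\Omega/10$. Each is therefore at
most $\eta\Omega/5$, except with probability $e^{-c\eta\Omega}$. Meanwhile
$\bar x$ moves by at most $\eta/10$. Sum over cells and gates.
\end{proof}

Until the end of section \ref{sub:casc} we assume that this tracking estimate
holds at all times considered. The arguments are then deterministic.

A gate has \emph{scale} $\tau$ if its nominal decay rate is $1/(K^2F\tau)$. Put
$C_0=K^3F\log(KF)$. In every realization, the kernel defining $\bar x(t)$ has
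mass at most $1/(KF)$ on each side of the interval $[t-C_0\tau,t-\tau]$.
Lemma \ref{lem:gate} therefore gives the following rule.
\begin{quote}
\textbf{Gate rule.} If all regulators have value $0$ throughout
$[t-C_0\tau,t-\tau]$, then $\bar x(t)\ge H+1$ and the gate has value $1$ at $t$.
If one has value $1$ throughout, then $\bar x(t)\le L-1$ and the gate has value
$0$ at $t$.
\end{quote}

A Boolean circuit with two-input operations can be rewritten with NOR gates at a
constant cost in size. If the result has depth $D$, giving each gate the scale
$\lambda/(C_0D)$ makes it a \emph{block of latency} $\lambda$. Call an input
known at $t$ if it has a constant value on $[t-\lambda,t]$, and unknown
otherwise. By the gate rule and induction on depth, each output has at time $t$
the value, if any, given by three-valued evaluation. In this evaluation
$0\wedge\text{unknown}=0$ and $1\vee\text{unknown}=1$. Blocks have latency $1$
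unless we say otherwise. For now time is measured in the network's own unit,
which we later make short compared with that of the input.

\subsection{Cascades that hold, delay and repeat}
\label{sub:casc}

A feed-forward network has no latches and no oscillator, and ours has no accurate
time constant either. We now show that it can still execute a long sequence of
measurements with few genes. Put $w=10C_0$.

\begin{lemma}
\label{lem:hold}
There is a constant $A_0\ge1$ such that for each $\tau\ge w$ a cascade
$\Hold_\tau$ of $O(\log\tau)$ gates has the following properties. If its input is
$1$ on $[s-1,s]$, its output is $1$ on $[s,s+\tau]$. If its input is $0$ on
$[t-A_0\tau,t]$, its output is $0$ at $t$.
\end{lemma}

\begin{proof}
Let $\ell_0=1/2$, $\tau_j=\ell_j/(2C_0)$ and $\ell_{j+1}=\ell_j+\tau_j$. Stop at
the first $J$ with $\ell_J\ge\tau+1$, and put $\lambda=1/(2J)$. Let $y_0$ be the
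input, $z_j$ a NOT gate of scale $\tau_j$ reading $y_j$, and $y_{j+1}$ the block
$y_j\vee\neg z_j$ of latency $\lambda$. The output is $y_J$.

Suppose that $y_j=1$ on $I_j=[s-1+j\lambda,\,s-1/2+\ell_j]$, as it is for $j=0$.
Then $z_j=0$ on $[\min I_j+\ell_j/2,\,\max I_j+\tau_j]$. The two intervals
overlap in a length of at least $\ell_j/2\ge\lambda$, so $y_{j+1}=1$ on
$I_{j+1}$. This proves the first property. Also $y_{j+1}(t)=0$ if $y_j=0$ on
$[t-\lambda-C_0\tau_j,t]$. The lengths of these windows sum to $O(\tau)$, which
proves the second.
\end{proof}

A signal has a \emph{tick} at $s$ if it is $1$ on $[s-1,s]$. It is \emph{$0$
apart from} given ticks if it is $0$ outside their intervals $(s-w,s+w)$. A tick
is \emph{clean} if in addition the signal is $1$ on $[s-7,s]$ and $0$ on
$[s+w-7,s+w]$. This margin lets a clean tick pass through a block and remain a
tick.

Ticks are made by an \emph{edge detector}. Let a signal $e$ be $0$ on $[u-w,u]$
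and $1$ from $u+2$ on. Let $e'$ be a NOT gate of scale $10$ reading $e$. Then
$e'=1$ on $[u,u+10]$, and $e'=0$ from $u+2+w$ until $10$ time units after $e$
ceases to be $1$. So the block $e\wedge e'$ has a clean tick at $u+10$.

\begin{lemma}
\label{lem:delay}
There are constants $A\ge\max(A_0,10)$ and $c_1>0$ such that, for $\tau\ge w$ and
$\eta\le c_1/\tau$, a cascade $\Delay_\tau$ of $O(\log\tau)$ gates has the
following property. Suppose that on $[t_0,t_1]$ its input is $0$ apart from
ticks, which are at least $A\tau$ from each other and from $t_0$ and $t_1$. Then
on $[t_0+A\tau/2,t_1]$ its output is $0$ apart from one clean tick in
$[s+\tau,s+A\tau/4]$ for each input tick $s$.
\end{lemma}

\begin{proof}
A slow gate will supply a ramp, and a fast chain will turn the ramp into a sharp
edge. Put $\tau_1=5C_0\tau$, $\tau_2=2A_0\tau_1$ and $\sigma=c_1/\tau<1$. Feed
the input to $\Hold_{\tau_1}$, called the mask, and to $\Hold_{\tau_2}$, called
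the driver. Let $x_0$ be a NOT gate of scale $4\tau$ reading the driver. Follow
it by a chain of NOT gates $x_1,\dots,x_q$, with $q$ odd. Make these so fast
that, in every realization, their kernels give mass at most $\sigma/(KF)$ to
times more than $1/q$ in the past.

Define $J_q=[L,H]$ and $J_{j-1}=h_j^{-1}(J_j+[-2\sigma,2\sigma])$. By Lemma
\ref{lem:gate} these are subintervals of $[L,H]$, and their logarithmic lengths
satisfy $|J_{j-1}|\le(|J_j|+\sigma)/(1+1/(2K))$. For a suitable
$q=O(\log(2/\sigma))$, the interval $J_0$ thus has length $O(\sigma)$. If
$x_{j-1}$ stays on one side of $J_{j-1}$ during $[t-1/q,t]$, then $x_j(t)$ lies
on the opposite side of $J_j$. Hence $x_q$ has value $0$ when $x_0$ has been
above $J_0$ for one time unit, and value $1$ when it has been below.

Consider an input tick at $s$. For $A$ large, the driver is $0$ on
$[s-\tau_2,s-w]$ and $1$ on $[s,s+\tau_2]$. By the gate rule,
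$\bar x_0\ge H+1$ on $[s-2w,s+2\tau]$, and $\bar x_0\le L-1$ at $s+4C_0\tau$. On
$[s,s+\tau_2]$, whenever $\bar x_0\ge L-1$, we have
\[
\frac{d\bar x_0}{dt}=\kappa(h-\bar x_0)\le-\kappa\le-\frac1{4K^3F\tau}.
\]
So $\bar x_0$ crosses $J_0+[-\sigma,\sigma]$ once, starting at some time
$u\in[s+2\tau,s+4C_0\tau]$. For $c_1$ small, the crossing lasts less than one
unit. Thus $x_q=0$ on $[s-2w+1,u]$ and $x_q=1$ on $[u+2,s+\tau_2]$.

The output is the edge detector of $x_q$, with the mask as a third factor of its
conjunction. The mask is $1$ on $[u,u+10]$. So on $[s-w,s+\tau_2]$ the output is
$0$ apart from a clean tick at $u+10$. If $t\in[t_0+A\tau/2,t_1]$ lies in none
of these intervals, the mask is $0$ on $[t-1,t]$ and the output is $0$.
\end{proof}

Let a signal $b$ be $0$ apart from clean ticks, and let $y$ have a constant value
within $2w$ of each of them. Then the block $y\wedge b$ is $0$ apart from ticks,
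one for each tick of $b$ at which $y=1$. We call $\Hold_\tau(y\wedge b)$ a
\emph{register} of length $\tau$ for $y$, with \emph{strobe} $b$.

The network will see its input through $d$ low-copy genes called \emph{sensors}.
A \emph{routine of duration} $T\ge2w$ is a feed-forward network of gates with a
start wire, optional side inputs and data outputs, which behaves as follows.
\begin{quote}
Let the start wire be $0$ on $[s-A^3T,s+A^3T]$ apart from a tick at $s$. This
determines a fixed number of sampling times in $[s,s+T]$. Suppose that the side
inputs have constant values on $[s,s+AT]$, and that no sensor changes within $2w$
of a sampling time. Then throughout $[s+T,s+AT]$ the data outputs show a
prescribed Boolean function of the side inputs and the sampled sensor values.
\end{quote}
The basic routine has $T=Aw$ and one sampling time. It consists of a register of
length $AT$ for each sensor, with $\Delay_w$ of the start wire as strobe.

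\begin{lemma}
\label{lem:comp}
Let $\mathcal R_1,\mathcal R_2$ be routines of durations $T_1,T_2$, each with at
most $B$ data outputs. Suppose that they are one and the same network, or have no
gate in common. Let $U\ge A^4\max(T_1,T_2)$ and $\eta\le c_1/U$, and let $\Gamma$
be a Boolean circuit. Adding $O(|\Gamma|+B\log U)$ gates gives a routine of
duration $T=AU$ that runs $\mathcal R_1$, then runs $\mathcal R_2$, and applies
$\Gamma$ to the two results and the side inputs. Each sample of the second run
follows each sample of the first by a time in $[U/2,AU]$. If the routines are
distinct, the first result may be a side input of the second.
\end{lemma}

\begin{proof}
Let $a_1$ and $a_2$ be $\Delay_{T_1}$ and $\Delay_U$ of the new start wire. Start
$\mathcal R_i$ by $a_i$, or by the block $a_1\vee a_2$ if the routines coincide.
Give each data output of $\mathcal R_i$ a register of length $AT$ with strobe
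$\Delay_{2T_i}(a_i)$. Feed the registers to a block for $\Gamma$. Timing signals
flow into the old routines and data flow out of them, so no cycle is created.

A start tick at $s$ gives ticks at $s_1\in[s+T_1,s+AT_1/4]$ and
$s_2\in[s+U,s+AU/4]$. These are far enough apart for both runs to be valid, and
they give the stated spacing of samples. The $i$-th strobe ticks in
$[s_i+2T_i,s_i+AT_i/2]$, at least $2w$ inside the period in which the $i$-th
result is shown. Apart from these ticks, the signals entering the new holds are
$0$ on $[s-A^2T,s+AT]$. By Lemma \ref{lem:hold}, each register shows its bit from
its strobe until $s+AT$. The first strobe precedes $s_2$, so the first registers
can be wired to the side inputs of a distinct $\mathcal R_2$. Both strobes
precede $s+T-1$, so the final block is correct on $[s+T,s+AT]$.
\end{proof}

We call $U$ the \emph{wait}. Composing a routine with itself doubles the number
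of samples without copying its genes. Note also that sampling times are
determined by the start signal, the delays and the blocks $a_1\vee a_2$. These
\emph{clock genes} receive no signal from the sensors or the input.

\subsection{Counting molecules with an uncalibrated sensor}

Fix one coordinate of the input, drop its index, and write $p_k=\Pr(X=k)$.
Suppose that we can only tell whether one observed count is smaller than, equal
to or larger than another. We have observed a count $k$ and wish to know what
number it is.

A \emph{pair} with lag $\Delta'$ is a copy $(\xi,\xi')$ of $(X(0),X(\Delta'))$. A
\emph{trial} consists of three independent pairs, and gives the two bits
\begin{align*}
a&=\one[\,\xi_1=k>\xi_1',\quad \xi_2=k>\xi_2',\quad \xi_3=\xi_1'\,],\\
b&=\one[\,\xi_1=k>\xi_1',\quad \xi_2=\xi_1'>\xi_2',\quad \xi_3=k\,].
\end{align*}
Both need only comparisons. The first pair identifies the count just below $k$.
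The second looks for a decay from one of the two counts. The third cancels the
unknown ratio of their probabilities.

\begin{lemma}
\label{lem:count}
Let $k_0\ge1$, $0<p\le1$, $\Lambda=M(k_0+1)$ and
$\Delta=p^3/(160k_0M^4A^3\Lambda^3)$. Suppose that $k\le k_0$ and $p_k\ge p$.
Average $a$ and $b$ over $N$ independent trials, whose lags are arbitrary fixed
numbers in $[\Delta/2,A\Delta]$. Let $\hat k$ be the integer nearest to
$\bar a/(\bar a-\bar b)$, or $0$ if $\bar a\le\bar b$. Then
$\Pr(\hat k\ne k)\le4e^{-2N\Delta^6}$.
\end{lemma}

\begin{proof}
If $k=0$ then $a=b=0$, so let $k\ge1$. The stationary flux into the state $k-1$
is at least $\gamma kp_k$, and the flux out of it is at most $Mkp_{k-1}$. Hence
$p_{k-1}\ge p_k/M^2$.

Condition a pair with lag $\Delta_i$ on $\xi_i=l\le k_0$. Ending below $l$
requires a step from $l$ to $l-1$, whose intensity never exceeds $\gamma l$.
Thus $\Pr(\xi_i'<l)\le\gamma l\Delta_i$. The total jump intensity at $l$ and at
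$l-1$ is at most $\Lambda$, so
$\Pr(\xi_i'=l-1)\ge\gamma l\Delta_ie^{-\Lambda\Delta_i}$. Put $z=\Lambda A\Delta$.
The law of $\xi_i'$ restricted to values below $l$ has mass at most $z$, and is
within $2z^2$ in $\ell^1$ of a point mass $\gamma l\Delta_i$ at $l-1$.
Substituting these point masses for $i=1,2$ gives, with errors at most $4z^3$,
\begin{equation}
\E a\approx kQ,\qquad \E b\approx(k-1)Q,\qquad
Q=\gamma^2\Delta_1\Delta_2\,k\,p_k^2\,p_{k-1}\ge\frac{\Delta^2p^3}{4M^4}.
\label{eq:ratio}
\end{equation}
The decay rate, the lags and the stationary law enter only through the common
factor $Q$. Let $\bar Q$ be its average over the trials. By Hoeffding's
inequality, except with probability $4e^{-2N\Delta^6}$, the averages $\bar a$ and
$\bar b$ are within $5z^3\le\bar Q/(8k_0)$ of $k\bar Q$ and $(k-1)\bar Q$. Then
$\bar a-\bar b\ge3\bar Q/4$ and $|\bar a-k(\bar a-\bar b)|\le\bar Q/4$, so
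$\hat k=k$.
\end{proof}

Neighbouring counts may differ by far less than a factor $K$, so no threshold can
be trusted to separate them. We make the comparisons by measuring how often a
low-copy gene is absent. Call the prescribed function of the sampled values the
\emph{ideal result} of a run, and let the ideal result be a failure symbol if a
sensor changes within $2w$ of a sampling time.

\begin{proposition}
\label{prop:sample}
Let $N$ be a power of two, $0<\delta<1/2$ and $P=dMN/\delta$. There are $d$
sensors, a routine with $O(d\log^3P)$ gates, and a number $\nu$ of network time
units per input time unit, with the following property. For every realization,
every $M$-admissible input and all fixed sampling times that the clock genes can
produce, the law of the ideal result is within total variation distance $\delta$
of the law of a sum of $N$ independent copies of $X(0)$. The duration, the
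nominal decay rates and $\nu$ lie in $[P^{-C},P^C]$. With more gates, the sum can
be replaced by the list of the $N$ copies.
\end{proposition}

\begin{proof}
It suffices to obtain an error $O(\delta)$. Sensor $j$ is repressed by $X_j$,
with nominal values $r_0=1$, $r_1=1/F$ and $\theta=1$, in molecules. In every
realization $h\le K$ and $r_0-r_1\ge1/(2K)$. Since $(k+1)^n-k^n\ge1$, equation
\eqref{eq:hill} gives
\begin{equation}
e^{-h(k+1)}-e^{-h(k)}\ge c_2(k+1)^{-2K}
\label{eq:gap}
\end{equation}
for a constant $c_2>0$.

\emph{Numbers.} Take $k_0=\lceil P\rceil$, $p=1/(P(k_0+1))$, and $\Delta$ as in
Lemma \ref{lem:count}. Let $N_2$ be the least power of two with
$4e^{-2N_2\Delta^6}\le1/P$. Put
\[
N_r=N(8N_2+1),\quad g=M\log(MN_r/\delta),\quad k_1=\lceil dMN_r/\delta\rceil,
\quad\omega=c_2(k_1+1)^{-2K}.
\]
Let $N_1$ be the least power of two with $2e^{-N_1\omega^2/8}\le\delta/(dN_r)$,
and put $N_s=dN_rN_1$. In network units, give the sensors the nominal decay rate
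$\kappa_s=\delta/(wN_s)$, and put $\ell=(K/\kappa_s)\log(N_s/\delta)$.

\emph{Construction.} We apply Lemma \ref{lem:comp} repeatedly, treating the $d$
coordinates in parallel. Each wait is the smallest allowed by that lemma and by
the conditions below.
\begin{enumerate}
\item Double the basic routine $\log_2N_1$ times, with waits at least $2\ell$ and
with adders as circuits. The result, a \emph{reading}, is the fraction of $N_1$
samples at which the sensor is absent. Let $T_r$ be the duration of this routine.
\item Let $\nu$ be the least number with $\nu\Delta\ge A^4T_r$ and
$(\ell+T_r)/\nu\le\delta/(dM^2N_r)$. Double once with wait $\nu\Delta$, to obtain
a pair of readings. All later waits are at least $2\nu g$.
\item Double twice, discard the fourth pair, and compute $a$ and $b$. A reading
supplied as a side input stands for $k$. Two readings are declared equal if they
differ by less than $\omega/2$, and otherwise are ordered as numbers.
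\item Double $\log_2N_2$ times, adding up $a$ and $b$.
\item Compose a separate copy of routine 1 with routine 4, passing its reading as
the side input, and compute $\hat k$. Call this reading the \emph{reference}.
Both copies use the same sensors.
\item Double $\log_2N$ times, adding or listing the results.
\end{enumerate}
There are $O(\log P)$ compositions. Each either multiplies the duration by a
constant or sets it to a number bounded by $P^C$, so the final duration is
polynomial in $P$. When results are added, each composition involves
$O(d\log P)$ data bits and a circuit of size $O(d\log^2P)$. This gives the stated
bounds.

\emph{Readings.} A run contains $N_r$ readings. Date each by its first sampling
time $t$. Each input coordinate jumps at mean rate at most $2M^2/\nu$ in network
units. So, except with probability $O(\delta)$, the input is constant on every
interval $[t-\ell,t+T_r]$, and by Markov's inequality none of its coordinates
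exceeds $k_1$ there. The probability that some sensor changes within $2w$ of a
sample is $O(N_sw\kappa_s)=O(\delta)$.

Condition on such an input path, and consider a reading during which a coordinate
equals $k$. At each sample, count only the sensor molecules of age less than
$\ell$. The samples are at least $\ell$ apart, so these counts are independent
Poisson variables with mean $h(k)(1-e^{-\kappa\ell})$. Older molecules are
present with probability at most $Ke^{-\kappa\ell}\le K\delta/N_s$. Up to a total
error $O(\delta)$ over all readings, the absence indicators of a reading are
therefore independent with mean $e^{-h(k)}$. By Hoeffding's inequality, except
with probability $O(\delta)$, every reading differs from its $e^{-h(k)}$ by less
than $\omega/4$. By \eqref{eq:gap}, all comparisons between readings then agree
with the comparisons between the counts.

\emph{Counts.} In input units, the lags lie in $[\Delta/2,A\Delta]$, and the
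references and pairs are separated from each other by at least $g$. By repeated
use of (I4), we may treat their counts as independent at a cost
$N_rMe^{-g/M}=\delta$. A reference count $k$ exceeds $k_0$ with probability at
most $M/P$. It satisfies $k\le k_0$ and $p_k<p$ with probability at most $1/P$.
Otherwise Lemma \ref{lem:count} recovers it, except with probability $1/P$.
Summing over the $dN$ reference counts gives $O(\delta)$.
\end{proof}

\subsection{Untuned feed-forward GRNs as function approximators}

Let $\mathcal D\subseteq[0,M]^d$, and let $\zeta\le1$ be a power of two. A Boolean
circuit \emph{evaluates} $f:\mathcal D\to[0,\infty)$ \emph{with step $\zeta$ and
error $\epsilon$} if it returns a nonnegative binary number within $\epsilon$ of
$f(m)$ whenever $m\in\mathcal D$ and it is given, in binary, a point of
$(\zeta\N)^d$ within $\zeta$ of $m$ in each coordinate. Every continuous function
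on a compact $\mathcal D$ has such circuits for every $\epsilon>0$.

\begin{theorem}
\label{thm:ff}
Let $K,M\ge2$ and $0<\epsilon<1/2$. Suppose that a circuit of size $S\ge1$
evaluates $f:\mathcal D\to[0,1]$ with step $\zeta$ and error $\epsilon/10$. Put
$P=dM/(\zeta\epsilon)$. There is a feed-forward design with $O(S+d\log^3P)$ genes
such that, in every realization and for every $M$-admissible input with mean
$m\in\mathcal D$, the steady state satisfies
\[
\Pr(\text{output has value }1)\ge f(m)-\epsilon,\qquad
\Pr(\text{output has value }0)\ge1-f(m)-\epsilon .
\]
Each gene has at most two regulators, all repressors with nominal fold change
$F$. All nominal parameters lie in $[(SP)^{-C},(SP)^C]$.

Without the bounds on size and parameters, $f(m)$ may be replaced by any
$[0,1]$-valued functional of the law of $X(0)$ that is continuous in total
variation on the set of laws satisfying (I3).
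\end{theorem}

\begin{proof}
Let $\delta=c\epsilon$ with $c$ small. Every exceptional event below has
probability $O(\delta)$, so that together they have probability at most
$\epsilon/2$.

\emph{One run.} Use Proposition \ref{prop:sample} with error $\delta^2$, where
$N$ is the least power of two above $4dM^2/(\zeta\delta)^2$. Extend the last
circuit of the routine as follows. It rounds the sample mean to $(\zeta\N)^d$ and
evaluates $f$, obtaining $\hat f$. It then forms
$y=\min(\lfloor2^B\hat f\rfloor,2^B-1)$, where
$\epsilon/5<2^{-B}\le2\epsilon/5$. It returns the Gray code of $y$, whose $j$-th
digit is the parity of binary digits $j-1$ and $j$, counted from the most
significant, with digit $0$ equal to zero. Let $T$ be the duration of the routine.

By Chebyshev's inequality, the ideal result has $|\hat f-f(m)|\le\epsilon/10$
except with probability $2\delta^2$. In that case $y\in\{y_*,y_*+1\}$, where
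$y_*=\lfloor2^B\max(f(m)-\epsilon/10,0)\rfloor$ is not random and
\begin{equation}
2^{-B}y_*\ge f(m)-\epsilon/2,\qquad 2^{-B}(y_*+1)\le f(m)+\epsilon/2 .
\label{eq:round}
\end{equation}
The Gray codes of consecutive integers differ in one digit.

\emph{Starting the runs.} Put
\[
T_*=\max(2A^3T,\,w/\delta^4),\quad \rho=\delta^2/T_*,\quad
V=2K^2/(\rho\delta),\quad W=2A_0V .
\]
Add an unregulated low-copy gene, the trigger, with nominal birth rate $\rho$ and
nominal mean lifetime $w/\delta^2$. Its expected number of births in $[-W,0]$ is
$O(1/\delta)$. Except with probability $O(\delta)$, all of the following hold:
\begin{itemize}
\item no trigger molecule is alive at $-W$, and at least one is born in
$[-V/2,0]$;
\item the births in $[-W,0]$ are at least $T_*$ from each other and from both
ends;
\item each of these molecules lives between $2w$ and $T_*/2$.
\end{itemize}
Let the edge detector of the trigger drive the start wire. On $[-W+1,0]$ it is
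$0$ apart from one tick per birth. A death produces no pulse, because $e'$
remains $0$ for $10$ units after it. So each birth starts a valid run.

The trigger, its detector and the other clock genes are independent of the input
and the sensors. Condition on their paths, assuming the properties just listed
and the tracking estimate for these gates. This fixes the sampling times. Summing
over runs and then averaging, all ideal results lie in $\{y_*,y_*+1\}$ except
with probability $O(\delta^{-1}\delta^2)$.

\emph{Keeping the result.} Give each Gray digit a register of length $V$, with
$\Delay_{2T}$ of the start wire as strobe. By Lemma \ref{lem:hold}, a digit that
is the same in all runs is shown by its register throughout $[-1,0]$. Only the
digit that distinguishes $y_*$ from $y_*+1$ can fail to have a constant value.

\emph{Turning it into a probability.} An unregulated gene of nominal mean $1$ is
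absent with a probability in $[e^{-K},e^{-1/K}]$. The parity of the values of
$O(\log(B/\delta))$ such genes is therefore a bit with bias at most $\delta/B$.
Take $B$ disjoint groups of them, so slow that none changes during $[-1,0]$
except with probability $\delta$. They give the binary digits $v_1,\dots,v_B$ of
a number $v$, whose law is within $\delta$ of uniform on $\{0,\dots,2^B-1\}$.

The output is a single block that forms $v$ and tests whether $y>v$. Let $e_j$ be
the parity of the $j$-th Gray digits of $y$ and $v$. Two numbers first differ at
the same position in Gray code as in binary. So the test is given by $o_1$, where
$o_{B+1}=0$ and
\[
o_j=\big(\neg v_j\wedge(e_j\vee o_{j+1})\big)\vee
\big(v_j\wedge\neg e_j\wedge o_{j+1}\big).
\]
When $v$ is known, three-valued evaluation reduces this to a formula in which
each register occurs once. Such a formula has a value whenever both completions
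of the one unknown register give the same answer. Hence at time $0$ the output
has value $1$ if $v<y_*$, and value $0$ if $v>y_*$. With \eqref{eq:round}, this
gives the two inequalities.

Take $\eta=c_1/(2T)$, which suits every delay. By Lemma \ref{lem:track}, an
$\Omega$ polynomial in $SP$ makes the tracking estimate fail with probability at
most $\delta$. Finally, multiply all decay rates by $\nu$ to express them in
input units. The bounds on size and parameters follow from Proposition
\ref{prop:sample} and the choices above.

For the last assertion, let the routine list its $N$ draws. The laws satisfying
(I3) form a compact set in total variation. On it the functional is uniformly
continuous, and empirical laws converge uniformly in probability. Let the circuit
tabulate the functional, to within $\epsilon/20$, at a member of the set nearest
to the empirical law. For large $N$ the rest of the proof is unchanged.
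\end{proof}

\section{Absolute expression levels from one feedback connection}
\label{sec:fb}

By Proposition \ref{prop:no}(c), an accurate mean copy number requires feedback.
One connection suffices, because the network can count its own output.

\begin{theorem}
\label{thm:fb}
Let $K,M\ge2$, $\mu\in[1/M,M]$ and $0<\epsilon<\min(1/2,\mu/K)$. Suppose that a
circuit of size $S\ge1$ evaluates $f:\mathcal D\to[\mu/K,K\mu]$ with step $\zeta$
and error $\epsilon/10$. There is a design with a gene $Y$ such that, in every
realization and for every $M$-admissible input with mean $m\in\mathcal D$, the
steady state satisfies
\[
|\E Y-f(m)|\le\epsilon .
\]
The design becomes feed-forward when one connection is removed. It obeys the
bounds of Theorem \ref{thm:ff} on size, regulators and parameters.
\end{theorem}

Since $K$ may be enlarged, this covers every positive continuous function on a
compact $\mathcal D$.

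\begin{proof}
We use input time units and put $\delta=c\epsilon^2/M^2$. Let $Z$ be a very slow
NOT gate with its own copy number scale $\Omega_Z=1/\delta$, and write
$z=Z/\Omega_Z$. Let $Y$ be a NOT gate reading $Z$, with nominal decay rate $1$
and copy number scale $\Omega_Y=\mu/\sqrt{LH}$. If $z$ is frozen, $Y$ is an
unregulated gene with mean $y(z)=\Omega_Yh_Y(z)$. It is then independent of $X$,
and $(X,Y)$ is $CM$-admissible.

The function $y(z)$ is decreasing and $CM$-Lipschitz. The numbers
$(f(m)\pm\epsilon/2)/\Omega_Y$ lie in $[L/2,2H]$. By Lemma \ref{lem:gate}, the
set where $|y(z)-f(m)|\le\epsilon/2$ is a nonempty interval
$[z_1,z_2]\subseteq[L,H]$.

Consider the function $\one[y<f(m)]$, defined where $|y-f(m)|\ge\epsilon/2$. A
circuit of size $O(S+d\log P)$ evaluates it exactly, with a step of order
$\min(\zeta,\epsilon)$. Apply Theorem \ref{thm:ff} to it, with inputs $(X,Y)$ and
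accuracy $\delta$. Let the output of that network regulate $Z$. This is the
feedback connection.

Call the output \emph{wrong} if $z>z_2$ and it lacks value $1$, or if $z<z_1$ and
it lacks value $0$. Let $\mathcal B$ be the event that it is wrong at time $0$.
Choose a polynomially bounded $W$ such that both $Me^{-W/M}$ and the sum
\eqref{eq:memory}, over all genes except $Z$, are at most $\delta$ in every
realization. Give $Z$ the nominal decay rate $c\delta/(\Omega_ZW)$, so that it
changes during $[-2W,0]$ with probability at most $\delta$.

Let $o_k$ be the output at time $0$ of the network started empty at $-W$, with
$Z$ frozen at $k$. By Theorem \ref{thm:ff} and \eqref{eq:memory}, $o_k$ is wrong
with probability at most $2\delta$, for every $k$. It depends only on the input
during $[-W,0]$ and on the candidates born then. In contrast, $Z(-2W)$ depends
only on the input up to $-2W$ and on the candidates born by then. By (I4),
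$o_{Z(-2W)}$ is wrong with probability at most $3\delta$. Except with probability
$2\delta$, $Z$ stays constant and this is the actual output. Therefore
$\Pr(\mathcal B)\le5\delta$.

Let $\pi(z)$ be the point of $[z_1,z_2]$ nearest to $z$, and put
$\psi(z)=z-\pi(z)$. In the steady state the fluxes between $Z=k$ and $Z=k+1$
balance:
\[
\Omega_Z\,\E\big[h_Z\one[Z=k]\big]=(k+1)\Pr(Z=k+1).
\]
Multiply by $\psi((k+1)/\Omega_Z)$ and sum over $k$. This gives
$\E[z\psi(z)]=\E[h_Z\psi(z+\delta)]$. Since $\psi$ is $1$-Lipschitz,
$\E[(z-h_Z)\psi(z)]\le KF\delta$. On the other hand,
\[
(z-h_Z)\psi=\psi^2+(\pi(z)-h_Z)\psi
\ge\tfrac12\psi^2-\tfrac12(KF)^2\one_{\mathcal B}.
\]
Indeed, $|\pi(z)-h_Z|\le KF$ always. Outside $\mathcal B$ we have $h_Z\le L/2$
when $\psi>0$ and $h_Z\ge2H$ when $\psi<0$, so that
$(\pi(z)-h_Z)\psi\ge0$. It follows that $\E\psi^2=O(\delta)$.

Births and deaths of $Y$ also balance, so $\E Y=\E\,y(z)$. Consequently
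\[
|\E Y-f(m)|\le\epsilon/2+CM\,\E|\psi|\le\epsilon/2+CM\sqrt\delta\le\epsilon
\]
when $c$ is small.
\end{proof}

\section{Three tasks}
\label{sec:ex}

\subsection{Fitting a function}

\citet{SS} trained their networks on $\sin(2\pi jx)+2$ for small integers $j$
and $x\in[0,1]$. For fixed $j$, Taylor's formula gives a circuit of size
polylogarithmic in $1/\epsilon$, with a step of order $\epsilon$. Fix $K$ and
$M$. By Theorem \ref{thm:fb} with $\mu=2$, polylogarithmically many genes make
the mean output follow this curve of the mean input to within $\epsilon$
molecules, in every realization.

\subsection{Separating two nearby concentrations}

Suppose that the signal is a noiseless concentration, equal to $u$ or to $e^Du$,
and that the outputs in the two cases must be separated by a factor two across
all realizations. By Proposition \ref{prop:no}(b), feed-forward rate equations
need more than $\log_4(D^{-1}\log2)-1$ exactly tuned genes.

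In the stochastic model one exact gene suffices for every $D>0$, if an
arbitrarily small probability of error is allowed. Let that gene be repressed by
the signal. It is then an admissible input with one of two known, distinct means,
and Theorem \ref{thm:ff} separates them. Here the only randomness is the
network's own, and it replaces an unbounded number of calibrated genes.

\subsection{Approximating all Lipschitz functions}

On this class, exact tuning would save at most a constant factor in genes among
comparable feed-forward networks. In this subsection constants may also depend on
$d$, $M$ and $B$.

\begin{corollary}
Fix $K$, $d$ and $M\ge2d$, and let $\epsilon$ be small. For every $1$-Lipschitz
$f:[0,1]^d\to[0,1]$, the inequalities of Theorem \ref{thm:ff} can be achieved
with $O(\epsilon^{-d}/\log(1/\epsilon))$ genes and nominal parameters in
$[\epsilon^C,\epsilon^{-C}]$.

Conversely, fix $B\ge2$. Consider exactly tuned stochastic feed-forward networks
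with at most two regulators per gene,
$r,\theta,\kappa\in[\epsilon^B,\epsilon^{-B}]$ and $n\in[1,B]$, whose answer is
the probability that one copy number exceeds a threshold. For some such $f$,
error at most $\epsilon$ on all $M$-admissible inputs with mean in $[0,1]^d$
requires at least $c\,\epsilon^{-d}/\log(1/\epsilon)$ genes.
\end{corollary}

\begin{proof}
For the upper bound we use a standard dyadic expansion. Extend $f$ to a
$1$-Lipschitz function on $[0,2)^d$. Let $f_j(x)$ be its value at the lower
corner of the dyadic cube of side $2^{-j}$ containing $x$, rounded to a multiple
of $2^{-j}$. Then $2^j(f_j-f_{j-1})$ is a bounded integer that depends on
$(j+1)d$ bits. Every Boolean function of $q$ bits has a circuit of size
$O(2^q/q)$ \citep{Lupanov}. Adding the increments up to
$j=\log_2(1/\epsilon)+O(1)$ gives $S=O(\epsilon^{-d}/\log(1/\epsilon))$, with a
step of order $\epsilon$. Apply Theorem \ref{thm:ff}.

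For the converse, take as inputs independent unregulated genes with decay rate
$1$, and consider networks of at most $G\le\epsilon^{-d}$ genes. By
\eqref{eq:memory}, starting empty at $-W$, for a suitable $W=\epsilon^{-C}$,
changes the answer by at most $\epsilon$. Round all $\log r$, $\log\theta$,
$\log\kappa$ and $n$ to multiples of $\epsilon^{B'}$. By \eqref{eq:hill}, each
transition rate changes by at most $\epsilon^{B'-C}(1+\sum_iX_i)$, and all mean
copy numbers are at most $\epsilon^{-B}$. For a large constant $B'$, the original
and rounded processes, started empty, can thus be coupled to agree on $[-W,0]$
except with probability $\epsilon$. By Markov's inequality, the output threshold
may be taken to be an integer of size $O(\epsilon^{-B-1})$, at a further cost
$O(\epsilon)$.

There are $\exp(O(G\log(1/\epsilon)))$ rounded networks, and their answers must
form an $O(\epsilon)$-net of the Lipschitz class in the uniform norm. Every such
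net has at least $\exp(c\epsilon^{-d})$ elements \citep{KT}. The bound follows.
\end{proof}

\section{Discussion}
\label{sec:disc}

Fine-tuning and stochasticity have been raised together as obstacles to analog
computation in GRNs. In the model studied here, the second removes the first. A
rate equation contains no unit of concentration apart from its own parameters, so
an error in a threshold cannot be told from a change of input. A birth--death
process does contain a unit, the molecule, and equation \eqref{eq:ratio} makes it
available through comparisons alone. The digits of the function are stored in the
wiring, and the kinetic constants need only have the right orders of magnitude.

There is no conflict with the theory of perfect adaptation \citep{Gupta}. That
theory asks for an exact set point under unrestricted changes of most parameters.
We obtain an approximate one under bounded changes of all of them.

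These are possibility theorems and not practical blueprints. The constants and
the polynomial exponents are very large, and most genes must be much faster than
the input. The model assumes instantaneous Hill regulation without sequestration,
cooperativity above one, promoters that can respond to a single molecule, and no
bursts in the network's own genes. Parameter errors are static, and exact
first-order decay is the structural fact on which calibration rests.

The clearest open question concerns the parts. Our fold change and fan-in do not
depend on the accuracy, but our lifetimes and copy numbers do. We do not know
whether a fixed finite library of imprecise genes, no faster than the input, can
reach arbitrary accuracy through wiring alone.

\end{document}
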